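# Geodesic Monotonicity without Involutivity for Nonlinear Observers on $\mathbb R^n$ with a Riemannian Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice and Praly build observers from a Riemannian metric satisfying a differential detectability condition (A2) and a geodesic monotonicity condition (A3). Their construction for A3 produces local products, and they ask whether A3 forces the distribution orthogonal to the output level sets to be involutive. We show that it does not. Let the output function be a smooth surjective submersion $\mathbb R^n\to\mathbb R^p$. We prove that a complete metric can be turned into a complete metric satisfying A3 on all of $\mathbb R^n$, by changing only its restriction to the orthogonal distribution, if and only if the level sets are connected and totally geodesic. The change preserves A2. Among complete metrics that make the output a Riemannian submersion, A3 forces involutivity exactly when $p=1$ or $n-p=1$. Finally, we give a system for which A2 and A3 hold together only with a noninvolutive orthogonal distribution.

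## I. Introduction

### A. Background

This paper concerns state estimation for
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p, \tag{1}$$
by an observer with a continuous correction term $\mathfrak C$,
$$\dot{\hat x}=f(\hat x)-\mathfrak C(\hat x,y). \tag{2}$$
The aim is to decrease the distance $d(\hat x,x)$ given by a Riemannian metric $P$. The metric may come from mechanics, as in [4]. In the work of Sanfelice and Praly [1]–[3] it is a design variable. Related designs appear in [5], [6].

### B. Motivation

We state the two conditions of [3] on the whole space, under their original names.

**A2.** There are a continuous function $\rho\ge0$ and a number $q>0$ such that
$$\mathcal L_fP\le\rho\;dh\otimes dh-qP .$$

**A3.** There is a $C^3$ function $\wp:\mathbb R^p\times\mathbb R^p\to[0,\infty)$, with $\wp(y,y)=0$ and $\frac{\partial^2\wp}{\partial y_1^2}(y,y)>0$, that has the following property. If a geodesic $\gamma$ is minimizing on an open interval containing $s_3<s_4$, and $h(\gamma(s_3))\ne h(\gamma(s_4))$, then
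$$\frac{d}{ds}\,\wp\big(h(\gamma(s)),h(\gamma(s_3))\big)>0\qquad\forall s\in(s_3,s_4).$$

**Theorem 1.1** ([1], [3, Theorem 1.1]). *If a complete metric satisfies A2 and A3, then for each $E>0$ there is a continuous gain $k_E$ such that the observer with*
$$\mathfrak C(\hat x,y)=k_E(\hat x)\,\operatorname{grad}_P\big[\wp(h(\cdot),y)\big](\hat x) \tag{3}$$
*satisfies $\mathfrak D^+d(\hat x,x)\le-\frac q4d(\hat x,x)$ whenever $d(\hat x,x)<E$.*

Here $\mathfrak D^+$ is the upper right Dini derivative along solutions.

The main result of [3], Theorem 3.26, supplies metrics satisfying A3. Let $Q$ be a complete metric on $\mathbb R^p$ whose geodesics all minimize. Let $h^{\rm ort}$ be a map of rank $n-p$ into a Riemannian manifold $(\Xi,R)$, with $(h,h^{\rm ort})$ of rank $n$. Then A3 holds for
$$P=h^*Q+(h^{\rm ort})^*R. \tag{4}$$

For such a metric, the level sets of $h$ are totally geodesic and their orthogonal distribution is involutive. The first property is necessary for A3. The second is an extra hypothesis in the converse result [3, Proposition 3.22], and it is automatic when $p=1$. This leaves two questions. The first is posed as an open problem in [3, Section V].

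**(Q1)** *Does A3 imply that the orthogonal distribution is involutive?*

**(Q2)** *Which orthogonal distributions, and which metrics on the level sets, are compatible with A3?*

### C. Contributions

All results assume that the data are smooth and that $h$ is a surjective submersion.

1. Proposition 3.2 gives a test for A3 in which images of geodesics under $h$ are allowed to bend.
2. Proposition 3.4 gives an inequality that A3 imposes on a complete metric in place of involutivity. Theorem 3.5 then settles (Q1) for complete metrics making $h$ a Riemannian submersion: the answer is yes exactly when $p=1$ or $n-p=1$.
3. Theorems 3.9 and 3.10 are the main results. They extend the construction (4) from products to arbitrary twists by Killing fields of a complete level set. They also show that this produces every complete metric satisfying A3, up to its restriction to the orthogonal distribution. This answers (Q2), and it answers (Q1) negatively for all $n>p\ge2$.
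4. Theorem 4.1 deduces that some complete metric satisfies A2 and A3 if and only if some complete metric satisfies A2 and has connected, totally geodesic level sets. Example 4.2 is a system covered by this theorem for which no metric (4) satisfies A2.

Several tools are classical. The normal form in Lemma 2.2 goes back to Hermann [7], Vilms [8], and Blumenthal and Hebda [9]. Lemma 3.1 is a warped version of the Kaluza–Klein equation for a charged particle [10]. Anderson [11] warped connection metrics over a negatively curved base to obtain negative curvature on vector bundles. Our level sets have arbitrary curvature, and we estimate instead the total turning of the output along minimizing geodesics.

## II. Preliminaries and Notation

Throughout, $1\le p<n$, and $f$, $h$ and all metrics are $C^\infty$. Geodesics have unit speed unless stated otherwise. A norm without a subscript is Euclidean. The distance given by a metric $Q$ on $\mathbb R^p$ is denoted $e$.

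**Assumption 1.** The function $h:\mathbb R^n\to\mathbb R^p$ is a surjective submersion.

Let $\mathcal D^{\tan}=\ker dh$, and let $\mathcal D^{\rm ort}$ be its $P$-orthogonal complement. Then
$$P=P^{\tan}+dh^\top P_y\,dh,\qquad P_y=(dh\,P^{-1}dh^\top)^{-1},$$
where $P^{\tan}(v,v)$ is the squared length of the $\mathcal D^{\tan}$-component of $v$. We call $P^{\tan}$ the *tangent part* of $P$. Two metrics have the same tangent part exactly when they have the same orthogonal distribution and induce the same metrics on the level sets.

The function $h$ is a *Riemannian submersion* when $P_y(x)$ depends only on $h(x)$. The modification used in [3] is $P_{mod}=P^{\tan}+h^*Q$.

For a vector field $Y$ on $\mathbb R^p$, let $\bar Y$ be its lift to $\mathcal D^{\rm ort}$. Let $\mathcal F(Y,Z)$ be the $\mathcal D^{\tan}$-component of $[\bar Y,\bar Z]$. This expression is tensorial and skew in $(Y,Z)$. It vanishes identically if and only if $\mathcal D^{\rm ort}$ is involutive.

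For any vector field $X$ and geodesic $\gamma$,
$$\frac d{ds}P(X,\gamma')=\tfrac12\,\mathcal L_XP(\gamma',\gamma'). \tag{5}$$
In particular, $P(X,\gamma')$ is constant if $X$ is a Killing field, that is, if $\mathcal L_XP=0$.

The first lemma shows that A2, and the property of having totally geodesic level sets, depend only on the tangent part.

**Lemma 2.1.**

1. *The level sets are totally geodesic if and only if $\mathcal L_{\bar Y}P^{\tan}(v,v)=0$ for all $Y$ and all $v\in\mathcal D^{\tan}$.*
2. *Condition A2 implies*
$$\mathcal L_fP^{\tan}(v,v)\le-qP^{\tan}(v,v)\qquad\forall v\in\mathcal D^{\tan}. \tag{6}$$
*Conversely, (6) implies A2 with any constant $q'\in(0,q)$.*

*Proof.* Let $S=P-P^{\tan}$, and let $W$ be a section of $\mathcal D^{\tan}$. Since $S(\cdot,W)=0$, we have
$$\mathcal L_XS(W,W)=X(S(W,W))-2S([X,W],W)=0$$
for every $X$. So $\mathcal L_XP$ and $\mathcal L_XP^{\tan}$ agree on $\mathcal D^{\tan}$. Item 1 follows from $\mathcal L_{\bar Y}P(W,W)=-2P(\bar Y,\nabla_WW)$, and A2 gives (6) by restriction.

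If (6) holds, then $M=-\mathcal L_fP-q'P$ is positive definite on $\mathcal D^{\tan}$. Adding $\rho\,dh\otimes dh$ changes only the block of $M$ on $\mathcal D^{\rm ort}$, where $dh\otimes dh$ is positive definite. The sum is nonnegative once this term dominates the negative of the Schur complement of the $\mathcal D^{\tan}$ block. A continuous $\rho\ge0$ achieves this. ∎

Now let $(\Xi,R)$ be a complete connected Riemannian manifold. Let $A_1(y,\cdot),\dots,A_p(y,\cdot)$ be Killing fields of $R$ that depend smoothly on $y\in\mathbb R^p$. Write $A_Y=\sum_iY_iA_i$, and define on $\mathbb R^p\times\Xi$ the tensor
$$\Pi_{R,A}=|dz+A\,dy|_R^2,\qquad\text{that is,}\qquad (Y,v)\mapsto|v+A_Y|_R^2 .$$
On this product, $h$ denotes the projection onto $\mathbb R^p$. The preceding definitions, Condition A3 and Section III-A apply there without change.

**Lemma 2.2.**

1. *A metric with tangent part $\Pi_{R,A}$ has totally geodesic level sets. The lift of $\partial_i=\partial/\partial y_i$ is $\partial_i-A_i$, and*
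$$\mathcal F(\partial_i,\partial_j)=\partial_jA_i-\partial_iA_j+[A_i,A_j]. \tag{7}$$
2. *If $Q$ is complete and $\varphi\ge1$ is a smooth function, then $\Pi_{R,A}+\varphi^2h^*Q$ is complete.*
3. *Suppose Assumption 1 holds, $P$ is complete, and the level sets are connected and totally geodesic. Fix $y_0$, and let $(\Xi,R)$ be $h^{-1}(y_0)$ with its induced metric. Then there is a diffeomorphism $(h,h^{\rm ort}):\mathbb R^n\to\mathbb R^p\times\Xi$ carrying $P^{\tan}$ to some $\Pi_{R,A}$ with $A(y_0,\cdot)=0$.*

The proof is in Appendix A1.

## III. On Condition A3

### A. A Sufficient Condition That Allows Bending

In this subsection, the level sets are totally geodesic and
$$P=P^{\tan}+\varphi^2h^*Q \tag{8}$$
for a positive function $\varphi$ on the state space. Two quantities measure how far the image of a geodesic $\gamma:[0,\ell]\to\mathbb R^n$ is from a geodesic of $Q$:
$$\beta=\max_{|Y|_Q=1}|\bar Y\log\varphi|,\qquad
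\mu(s)=\frac1{\varphi(\gamma(s))^2}\max_{|Y|_Q=|Z|_Q=1}\big|P(\mathcal F(Y,Z),\gamma'(s))\big| .$$
We call $\tau(\gamma)=\int_0^\ell\mu\,ds$ the *twist* of $\gamma$.

**Lemma 3.1.** *Let $\delta=h\circ\gamma$ and $\nu=\varphi(\gamma)^2\delta'$. The $Q$-covariant derivative of $\nu$ satisfies*
$$\Big|\frac{D\nu}{ds}\Big|_Q\le\big(\beta|\delta'|_Q+\mu\big)|\nu|_Q. \tag{9}$$
*In particular, $\delta'$ vanishes either identically or nowhere.*

*Proof.* Apply (5) to $X=\bar Y$. Since $P(\bar Y,\gamma')=Q(Y,\nu)$, the left side is $Q(D\nu/ds,Y)+Q(\nu,\nabla_{\delta'}Y)$.

The tensor $\mathcal L_{\bar Y}P^{\tan}$ vanishes on $\mathcal D^{\tan}\times\mathcal D^{\tan}$ by Lemma 2.1. It vanishes on $\mathcal D^{\rm ort}\times\mathcal D^{\rm ort}$ because $\mathcal D^{\rm ort}$ is the kernel of $P^{\tan}$. For $w\in\mathcal D^{\tan}$, its value on $(\bar Z,w)$ is $-P(\mathcal F(Y,Z),w)$. The right side of (5) is therefore
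$$P(\mathcal F(\delta',Y),\gamma')+\varphi^2(\bar Y\log\varphi)|\delta'|_Q^2+\varphi^2Q(\nabla_{\delta'}Y,\delta').$$
Cancelling the terms in $\nabla_{\delta'}Y$ gives
$$Q\Big(\frac{D\nu}{ds},Y\Big)=P(\mathcal F(\delta',Y),\gamma')+\varphi^2(\bar Y\log\varphi)|\delta'|_Q^2 .$$
This proves (9). The last claim follows from Gronwall's inequality. ∎

The two terms in (9) are handled differently. Negative curvature of $Q$ compensates for $\beta$ over any length, while $\mu$ must have a small integral.

**Proposition 3.2.** *Let $Q$ be complete with sectional curvature at most $-\kappa^2$, where $\kappa\ge0$. Suppose there are $0\le\alpha_0\le\alpha<\pi/2$ such that $\beta\le\kappa\sin\alpha_0$ everywhere and $\tau(\gamma)\le\alpha-\alpha_0$ for every minimizing geodesic.*

*Then, for every minimizing geodesic $\gamma$ defined on $[0,\ell]$, the path $\delta=h\circ\gamma$ is either constant or satisfies*
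$$\frac d{ds}\,e(\delta(s),\delta(0))\ge\cos\alpha\;|\delta'(s)|_Q>0\qquad\forall s\in(0,\ell]. \tag{10}$$
*Consequently, A3 holds with $\wp=e^2$.*

*Proof.* Suppose $\delta$ is not constant. By Lemma 3.1, the unit vector $T=\nu/|\nu|_Q$ is defined on $[0,\ell]$, and $|DT/ds|_Q\le\beta|\delta'|_Q+\mu$.

Put $e_0=e(\cdot,\delta(0))$. By the Cartan–Hadamard and Hessian comparison theorems [12], $e^2$ is smooth, $e_0$ is smooth away from $\delta(0)$, and
$$\operatorname{Hess}e_0\ge\kappa\,(Q-de_0\otimes de_0).$$

Where $\delta(s)\ne\delta(0)$, let $\theta(s)\in[0,\pi]$ be the angle between $T$ and $\operatorname{grad}e_0$. This angle is defined for small $s>0$ and tends to $0$ as $s\downarrow0$. Let $s^*\le\ell$ be the supremum of those $s$ for which $\delta\ne\delta(0)$ and $\theta<\pi/2$ on $(0,s]$. Since $DT/ds$ is orthogonal to $T$, on $(0,s^*)$ we have
$$(\cos\theta)'\ge-\big(\beta|\delta'|_Q+\mu\big)\sin\theta+\kappa|\delta'|_Q\sin^2\theta .$$
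Wherever $\theta>\alpha_0$, this gives
$$\theta'\le\mu+(\beta-\kappa\sin\theta)|\delta'|_Q\le\mu .$$
Integrating on each component of $\{\theta>\alpha_0\}$ yields $\theta\le\alpha_0+\tau(\gamma)\le\alpha$ on $(0,s^*)$.

On the same interval, $(e_0\circ\delta)'=|\delta'|_Q\cos\theta>0$. By continuity, $\delta(s^*)\ne\delta(0)$ and $\theta(s^*)\le\alpha$. Hence $s^*=\ell$, and (10) holds.

Finally, $\wp=e^2$ has $\frac{\partial^2\wp}{\partial y_1^2}(y,y)=2Q(y)$. Applying (10) to the restriction of a geodesic to $[s_3,s_4]$ gives A3. ∎

### B. Necessary Conditions

#### 1) About the level sets

The following fact is from [1, Proposition A.3]. We include its short proof.

**Lemma 3.3.** *Suppose Assumption 1 holds, and let $P$ be complete and satisfy A3. A minimizing geodesic with both ends in a level set stays in that set. Hence the level sets are connected and totally geodesic.*

*Proof.* Let $\gamma$ minimize on $[0,\ell]$, and let $\delta=h\circ\gamma$ satisfy $\delta(0)=\delta(\ell)=y$. Fix $s_3\in(0,\ell)$. The function $s\mapsto\wp(\delta(s),\delta(s_3))$ has nonnegative derivative on $(s_3,\ell)$. Indeed, if $\delta(s)\ne\delta(s_3)$, then A3 applies with $s_4$ slightly larger than $s$. Otherwise the function has a minimum at $s$.

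Letting $s_3\downarrow0$, we find that $\wp(\delta(s),y)$ is nondecreasing on $[0,\ell]$, hence identically zero. Since $y$ is an isolated zero of $\wp(\cdot,y)$, we get $\delta\equiv y$.

Connectedness follows from the Hopf–Rinow theorem. Moreover, $\exp_x^{-1}$ maps a neighborhood of $x$ in its level set into $\mathcal D^{\tan}(x)$. By dimension, the image is a neighborhood of $0$ in that space. So the level set is totally geodesic. ∎

#### 2) About involutivity

Condition A3 does not force $\mathcal F$ to vanish, but it ties $\mathcal F$ to the growth of $P_y$ along the level sets. Let $|P_y|$ denote the largest eigenvalue of $P_y$.

**Proposition 3.4.** *Suppose Assumption 1 holds, and let $P$ be complete and satisfy A3. Let $c:[0,\ell]\to h^{-1}(y_0)$ be a minimizing geodesic of a level set, and let $Y,Z\in\mathbb R^p$ be orthonormal. Then*
$$\big|P(\mathcal F(Y,Z),c'(0))\big|\int_0^\ell\frac{ds}{|P_y(c(s))|}\le2\pi. \tag{11}$$

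*Proof.* By Lemma 3.3, $c$ also minimizes in $\mathbb R^n$, and item 3 of Lemma 2.2 applies at $y_0$. The fields $\partial_iA_j(y_0,\cdot)$ are Killing, so the numbers $M_{ij}=R(\partial_iA_j(y_0,c),c')$ are constant along $c$. Since $A(y_0,\cdot)=0$, formula (7) gives
$$P(\mathcal F(\partial_i,\partial_j),c')=M_{ji}-M_{ij}.$$
In particular, $b=P(\mathcal F(Y,Z),c')$ is constant.

Let $\eta:[0,\ell]\to\mathbb R^p$ be $C^1$ and vanish at both ends. The integral of the squared speed of $s\mapsto(y_0+\varepsilon\eta(s),c(s))$ is
$$\ell+\varepsilon^2\int_0^\ell\Big(\eta'^\top P_y(c)\,\eta'+2\sum_{i,j}M_{ij}\eta_i\eta_j'\Big)ds+O(\varepsilon^3).$$
It is at least $\ell$, because $c$ minimizes. The symmetric part of $M$ contributes an exact derivative. Therefore
$$\int_0^\ell P(\mathcal F(\eta,\eta'),c')\,ds\le\int_0^\ell|P_y(c)|\,|\eta'|^2ds .$$

Let $I$ be the integral in (11), and choose
$$\eta=(\cos\psi-1)Y+(\sin\psi)Z,\qquad\psi(s)=\frac{2\pi}I\int_0^s\frac{d\sigma}{|P_y(c(\sigma))|}.$$
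The left side becomes $b\int(1-\cos\psi)\psi'\,ds=2\pi b$, and the right side becomes $4\pi^2/I$. Exchanging $Y$ and $Z$ gives the same bound for $-b$. ∎

**Theorem 3.5.**

1. *Suppose Assumption 1 holds, and let $P$ be complete and satisfy A3. If the level sets have no conjugate points and $P_y$ is bounded on each of them, then $\mathcal D^{\rm ort}$ is involutive. This applies when $n-p=1$ and $h$ is a Riemannian submersion.*
2. *If $p\ge2$ and $n-p\ge2$, there is a complete metric on $\mathbb R^n$ with the following properties. The projection onto Euclidean $\mathbb R^p$ is a Riemannian submersion, A3 holds with $\wp$ the squared Euclidean distance, and $\mathcal D^{\rm ort}$ is not involutive.*

*Proof.* 1) Each level set $\Xi$ is simply connected, since $\mathbb R^p\times\Xi$ is diffeomorphic to $\mathbb R^n$. It is complete and has no conjugate points, so its exponential maps are diffeomorphisms and all its geodesics minimize. Let $\ell\to\infty$ in (11). Since $c'(0)$ is an arbitrary unit vector of $\mathcal D^{\tan}$, we obtain $\mathcal F=0$.

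2) On $\Xi=\mathbb R^{n-p}$, take the product of Hamilton's cigar metric [13] with a Euclidean metric, and its rotation field:
$$R=\frac{dz_1^2+dz_2^2}{1+z_1^2+z_2^2}+\sum_{a\ge3}dz_a^2,\qquad K=z_1\partial_{z_2}-z_2\partial_{z_1}.$$
The metric $R$ is complete. The field $K$ is Killing, has a $2\pi$-periodic flow, and satisfies $|K|_R<1$. Set
$$P=|dy|^2+\big|dz+\tfrac14\,y_1K\,dy_2\big|_R^2 .$$
By Lemma 2.2, $P$ is complete with totally geodesic level sets, and $\mathcal F=-\frac14(dy_1\wedge dy_2)K\ne0$.

The field $K$ is also Killing for $P$. Along a minimizing geodesic $\gamma$ of length $\ell$, the number $a=P(K,\gamma')$ is thus constant, and $\tau(\gamma)=|a|\ell/4$.

If $a\neq0$, move each point $\gamma(s)$ by the flow of $K$ for the time $-2\pi\operatorname{sign}(a)s/\ell$. The new path has the same ends, and its squared speed is at most
$$1-\frac{4\pi|a|}{\ell}+\frac{4\pi^2}{\ell^2}.$$
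Minimality forces $|a|\ell\le\pi$. Hence $\tau(\gamma)\le\pi/4$, and Proposition 3.2 applies with $\varphi=1$, $\kappa=\alpha_0=0$ and $\alpha=\pi/4$. ∎

A line field is always involutive, so Theorem 3.5 settles (Q1) for complete Riemannian submersions in all dimensions. It also shows that passing to $P_{mod}$ cannot produce A3 in general. The block $P_y$ must be allowed to grow along the level sets.

### C. Construction of the Metric

Fix a complete connected manifold $(\Xi,R)$ and a point $z_0\in\Xi$. Let $r$ be the distance to $z_0$. The Killing fields of $R$ form a finite-dimensional Lie algebra [14, Chapter VI]. Choose a basis $K_1,\dots,K_m$ and put
$$N=1+\sum_a|K_a|_R^2 .$$

We need a function $\varphi$ that grows fast enough to make $\mu$ integrable, yet slowly enough along Killing fields to keep $\beta$ bounded. We also need a hyperbolic output metric that is as large as desired. The next two lemmas, proved in Appendices A2 and A3, provide them.

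**Lemma 3.6.** *There is a smooth $\varphi:\Xi\to[1,\infty)$ such that $\varphi^2\ge\sqrt N\,(1+r)^2$ and each function $K_a\log\varphi$ is bounded.*

When $(\Xi,R)$ is Euclidean, a constant multiple of $(1+|z|^2)^{3/4}$ has these properties.

**Lemma 3.7.** *For every continuous $b:\mathbb R^p\to(0,\infty)$ there is a complete metric $Q$ on $\mathbb R^p$, of constant curvature $-1$, such that*
$$|Y|_{Q(y)}\ge b(y)\,\big(1+e(0,y)\big)\,|Y|\qquad\forall y,Y .$$

For $p=1$, conditions on sectional curvature are void. The last ingredient uses the fact that a minimizing geodesic cannot stay long in a ball.

**Lemma 3.8.** *Let $\gamma$ be a minimizing geodesic, $o$ a point, and $\psi\ge0$ a nonincreasing function on $[0,\infty)$. Then*
$$\int_0^\ell\psi\big(d(o,\gamma(s))\big)\,ds\le2\int_0^\infty\psi(t)\,dt .$$

*Proof.* Two parameters at which $d(o,\gamma)\le t$ differ by at most $2t$. So, for each $a>0$, the set $\{s:\psi(d(o,\gamma(s)))>a\}$ has at most twice the measure of the interval $\{t:\psi(t)>a\}$. Integrate over $a$. ∎

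**Theorem 3.9.** *Let $(\Xi,R)$ be complete and connected, and let $\varphi$ be given by Lemma 3.6. Let $A_1,\dots,A_p$ be arbitrary Killing fields of $R$ depending smoothly on $y$. For every $\alpha\in(0,\pi/2)$ there is a complete metric $Q$ on $\mathbb R^p$, of constant curvature $-1$, such that*
$$P=\varphi(z)^2\,dy^\top Q(y)\,dy+\big|dz+A(y,z)\,dy\big|_R^2 \tag{12}$$
*is complete and satisfies the conclusion of Proposition 3.2. In particular, A3 holds on all of $\mathbb R^p\times\Xi$ with $\wp=e^2$.*

*Proof.* For each $y$, the fields $A_i$ are Killing, and so are the fields $\mathcal F(\partial_i,\partial_j)$ by (7). Their coefficients in the basis $(K_a)$ are smooth in $y$, since they are fixed linear functions of the values of the fields at finitely many points. By Lemma 3.6, there is a continuous $C:\mathbb R^p\to[1,\infty)$ such that, for all $(y,z)$, $Y$ and $Z$,
$$|A_Y(y,z_0)|_R\le C(y)|Y|,\qquad|A_Y\log\varphi|\le C(y)|Y|,$$
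$$|\mathcal F(Y,Z)|_R\le C(y)^2\sqrt{N(z)}\,|Y|\,|Z| .$$
None of these bounds involves $Q$.

Put $L=1+\varphi(z_0)$, and choose $\varepsilon>0$ with
$$\varepsilon\le\sin(\alpha/2),\qquad2L\varepsilon^2\le\alpha/2 .$$
Let $Q$ be given by Lemma 3.7 with $b=C/\varepsilon$. By Lemma 2.2, the metric (12) is complete and has totally geodesic level sets. The three bounds now give
$$|A_Y(y,z_0)|_R\le|Y|_Q,\qquad\beta\le\varepsilon,\qquad
\mu\le\frac{\varepsilon^2}{(1+e(0,y))^2\,(1+r(z))^2}, \tag{13}$$
where the last one holds for any geodesic as it passes through $(y,z)$.

Next we bound the distance from $o=(0,z_0)$ to $(y,z)$. Follow the $Q$-geodesic from $0$ to $y$ with the second coordinate fixed at $z_0$. By the first bound in (13), this path has $P$-length at most $L\,e(0,y)$. Then move to $z$ inside the level set. This yields
$$d(o,(y,z))\le L\,e(0,y)+r(z).$$
It follows that $(1+e(0,y))(1+r(z))\ge1+d(o,(y,z))/L$.

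By (13) and Lemma 3.8, every minimizing geodesic satisfies
$$\tau(\gamma)\le2\varepsilon^2\int_0^\infty\frac{dt}{(1+t/L)^2}=2L\varepsilon^2\le\frac\alpha2 .$$
Proposition 3.2 applies with $\kappa=1$ and $\alpha_0=\alpha/2$. ∎

We can now answer (Q2).

**Theorem 3.10.** *Suppose Assumption 1 holds, and let $P_0$ be a complete metric on $\mathbb R^n$. The following are equivalent.*

1. *Some complete metric with the same tangent part as $P_0$ satisfies A3 on $\mathbb R^n$.*
2. *The level sets of $h$ are connected and totally geodesic for $P_0$.*
3. *Some diffeomorphism $(h,h^{\rm ort}):\mathbb R^n\to\mathbb R^p\times\Xi$ carries $P_0^{\tan}$ to a tensor $\Pi_{R,A}$.*

*When they hold, the metric in item 1 can be taken of the form (12), with any prescribed $\alpha\in(0,\pi/2)$ in (10).*

*Proof.* Item 1 implies item 2 by Lemmas 3.3 and 2.1. Item 2 implies item 3 by Lemma 2.2. Item 3 implies item 1, and the last claim, by Theorem 3.9. ∎

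**Remark 3.11.** The answer to (Q1) is negative for all $n>p\ge2$. Take $\Xi=\mathbb R^{n-p}$ Euclidean, $A_2=y_1\partial_{z_1}$, and the other $A_i$ equal to zero. Theorem 3.9 gives a complete metric satisfying A3 for which $\mathcal F(\partial_1,\partial_2)=-\partial_{z_1}$ vanishes nowhere.

## IV. On Satisfying Conditions A2 and A3 Together

### A. A Necessary and Sufficient Condition

We say that the observer (2) has a *strict infinite gain margin* if $\mathfrak C(\hat x,h(\hat x))=0$ and
$$P\big(\mathfrak C(\hat x,h(x)),\gamma'(\ell)\big)>0$$
for every minimizing geodesic from $x=\gamma(0)$ to $\hat x=\gamma(\ell)$ with $h(\hat x)\ne h(x)$. This is [3, Definition 3.1], with end points included and with a correction that vanishes exactly when the outputs agree.

**Theorem 4.1.** *Under Assumption 1, the following properties of system (1) are equivalent.*

1. *Some complete metric satisfies A2 and has connected, totally geodesic level sets.*
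2. *Some complete metric satisfies A2 and A3.*
3. *There are a complete metric and $\lambda>0$ such that, for every $E>0$, some observer with a strict infinite gain margin satisfies*
$$\mathfrak D^+d(\hat x,x)\le-\lambda\,d(\hat x,x)\qquad\text{for all }x,\hat x\in\mathbb R^n\text{ with }d(\hat x,x)\le E. \tag{14}$$

*If item 1 holds with constant $q$ in A2, then item 3 holds with the correction (3) and any $\lambda\in(0,q/2)$.*

*Proof.* Item 2 implies item 1 by Lemma 3.3. Conversely, given item 1, take the metric $P$ of Theorem 3.10. By Lemma 2.1, for each $\lambda\in(0,q/2)$ there is a continuous $\rho\ge0$ with
$$\mathcal L_fP\le\rho\,h^*Q-2\lambda P.$$
This proves item 2.

We show that the same $P$ gives item 3. By (10), the correction (3) with $\wp=e^2$ and a positive gain has a strict infinite gain margin. Inequality (14) is trivial for $\hat x=x$. Otherwise, let $\gamma$ be a minimizing geodesic from $x$ to $\hat x$, and put $\hat e=e(h(\hat x),h(x))$. The first variation formula, (5) and (10) give
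$$\mathfrak D^+d\le-\lambda\ell+\frac12\int_0^\ell\rho\,|\delta'|_Q^2\,ds-2k_E(\hat x)\cos\alpha\;\hat e\,|\delta'(\ell)|_Q .$$

Fix a point $o$, and suppose $x$ and $\hat x$ lie within distance $j\in\mathbb N$ of $o$. Then $\ell\le2j$, and $\gamma$ stays in the compact ball of radius $2j$. By (9) and Gronwall's inequality, $|\delta'(s)|_Q\le C_j|\delta'(\ell)|_Q$, where $C_j$ does not depend on $\gamma$. By (10), $\int_0^\ell|\delta'|_Q\,ds\le\hat e/\cos\alpha$.

The integral term is therefore at most $C_j'\,\hat e\,|\delta'(\ell)|_Q$ for a constant $C'_j$. It suffices to take a smooth positive $k_E$ above the locally bounded function
$$\hat x\mapsto \frac{C'_{j(\hat x)}}{2\cos\alpha},\qquad j(\hat x)=\lceil d(o,\hat x)+E\rceil .$$

Finally, assume item 3. We argue as in [1, Section II]. Suppose a minimizing geodesic with both ends in $h^{-1}(y)$ has a point $\gamma(s)$ outside this set. Then $\mathfrak C(\gamma(s),y)$ has positive inner product with both $\gamma'(s)$ and $-\gamma'(s)$, which is impossible. As in Lemma 3.3, the level sets are connected and totally geodesic.

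Now let $\gamma$ be a short geodesic in a level set. At its pair of ends, $d$ is smooth and the correction vanishes. So (14) reads
$$\tfrac12\int_0^\ell\mathcal L_fP(\gamma',\gamma')\,ds\le-\lambda\ell .$$
Dividing by $\ell$ and letting $\ell\downarrow0$ gives (6) with $q=2\lambda$. Lemma 2.1 then gives A2. ∎

### B. A System That Needs a Noninvolutive Distribution

**Example 4.2.** Consider an oscillator with measured position $y=(y_1,y_2)$ and unmeasured frequency $z$:
$$\dot y_1=-zy_2,\qquad\dot y_2=zy_1,\qquad\dot z=(|y|^2-1)z. \tag{15}$$
In this example, $(r,\vartheta)$ are polar coordinates for $y$. Define
$$\omega=dz+y_2\,dy_1-y_1\,dy_2,\qquad Q=dr^2+\sinh^2\!r\;d\vartheta^2,\qquad P=\omega^2+(144+z^2)\,Q .$$
By Lemma 2.2, $P$ is complete and has totally geodesic level sets.

*The metric $P$ satisfies A2.* We have $\omega(f)=-z$ and $d\omega(f,\partial_z)=0$. Hence $\mathcal L_f\omega(\partial_z)=-1$, and (6) holds with $q=2$.

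*The metric $P$ satisfies A3.* The inequality $\sinh r\ge r+r^3/6$ gives
$$\beta=\frac{|z|}{144+z^2}\,\frac{r^2}{\sinh r}\le\frac1{24}\cdot\frac54<\sin(0.06),$$
$$\mu\le\frac{2r}{(144+z^2)\sinh r}\le\frac2{144+z^2+24r^2}.$$
The distance $D$ to the origin is at most $12r+|z|$, so $D^2\le7(z^2+24r^2)$. Thus $\mu\le2/(144+D^2/7)$. Lemma 3.8 gives $\tau\le\pi\sqrt7/6<1.39$ on minimizing geodesics. Proposition 3.2 applies with $\kappa=1$, $\alpha_0=0.06$ and $\alpha=1.45$.

*No metric on $\mathbb R^3$ with totally geodesic level sets and involutive $\mathcal D^{\rm ort}$ satisfies A2.* Write the tangent part of such a metric as $\eta^2$, where $\eta$ is a one-form with $\eta(\partial_z)>0$. Lemma 2.1 gives $d\eta(\bar Y,\partial_z)=0$, and involutivity gives $d\eta(\bar Y,\bar Z)=0$. Hence $\eta=d\zeta$ for some function $\zeta$, and (6) requires $\partial_z(L_f\zeta)<0$ everywhere. But
$$L_f\zeta=z\big(\partial_\vartheta\zeta+(r^2-1)\partial_z\zeta\big).$$
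So $\partial_\vartheta\zeta<0$ on the whole circle $\{r=1,\ z=0\}$, which is impossible.

This excludes every metric (4). By Theorem 3.5, it also excludes every complete metric that satisfies A3 and makes $h$ a Riemannian submersion.

*The bound $E$ in (14) cannot be removed.* Suppose (14) held for all pairs, for some complete metric and some observer (2). Fix $\hat x=o$, and let $B$ bound $|f(o)-\mathfrak C(o,y)|_P$ on $\{|y|=1\}$. Along the periodic orbits $\{r=1,\ z=\text{const}\ne0\}$, the triangle inequality gives
$$\mathfrak D^+\big[t\mapsto d(o,x(t))\big]\le B-\lambda\,d(o,x).$$
At a point of the orbit nearest to $o$, the left side is nonnegative. So every such orbit meets the compact ball of radius $B/\lambda$ around $o$. This fails for large $|z|$.

## V. Conclusions

For a surjective submersion and complete metrics, the only constraint that A3 places on the tangent part is that the level sets be connected and totally geodesic. Condition A2 depends on the tangent part alone. A design may therefore first look for $h^{\rm ort}$, $R$ and $A$ such that $\Pi_{R,A}$ satisfies (6), and then obtain A3 from (12). The construction of [3] corresponds to $A=0$, and system (15) shows that the additional freedom is needed.

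We have not characterized A3 when the block $P_y$ or the function $\wp$ is prescribed. In that setting, Propositions 3.2 and 3.4 give a sufficient and a necessary condition, which do not coincide. Output functions whose range is not diffeomorphic to $\mathbb R^p$ also remain to be treated.

## References

[1] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I)," *IEEE Trans. Automat. Control*, vol. 57, no. 7, 2012. Corrected version: arXiv:1412.6730.

[2] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part II)," *IEEE Trans. Automat. Control*, vol. 61, no. 10, 2016.

[3] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part III)," arXiv:2102.08340. Numbering refers to the long version.

[4] N. Aghannan and P. Rouchon, "An intrinsic observer for a class of Lagrangian systems," *IEEE Trans. Automat. Control*, vol. 48, no. 6, 2003.

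[5] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics, robust control and observer duality," arXiv:1403.5364.

[6] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," arXiv:2012.06158.

[7] R. Hermann, "A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

[8] J. Vilms, "Totally geodesic maps," *J. Differential Geom.*, vol. 4, 1970.

[9] R. A. Blumenthal and J. J. Hebda, "Ehresmann connections for foliations," *Indiana Univ. Math. J.*, vol. 33, 1984.

[10] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

[11] M. T. Anderson, "Metrics of negative curvature on vector bundles," *Proc. Amer. Math. Soc.*, vol. 99, 1987.

[12] J. M. Lee, *Introduction to Riemannian Manifolds*, 2nd ed. Springer, 2018, Chapters 11 and 12.

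[13] R. S. Hamilton, "The Ricci flow on surfaces," *Contemp. Math.*, vol. 71, 1988.

[14] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

## Appendix

### A1. Proof of Lemma 2.2

*Item 1.* The kernel of $\Pi_{R,A}$ is spanned by the fields $\partial_i-A_i$, and their brackets give (7). For any $y$-dependent fields $A_i$, Killing or not,
$$\big(\mathcal L_{\partial_i-A_i}\Pi_{R,A}\big)\big|_{\mathcal D^{\tan}}=-\mathcal L_{A_i(y,\cdot)}R. \tag{16}$$
The claim follows from Lemma 2.1.

*Item 2.* Let $r$ be the distance to a point $z_0\in\Xi$. A Killing field $K$ of a complete metric has a global flow $g_t$. Since $r(g_tz)$ is the distance from $g_{-t}z_0$ to $z$,
$$|r(g_tz)-r(z)|\le|t|\,|K(z_0)|_R .$$
Along a path $(y(s),z(s))$, write $z'=(z'+A_{y'})-A_{y'}$. The previous inequality gives, almost everywhere,
$$|(r\circ z)'|\le|z'+A_{y'}|_R+|A_{y'}(y,z_0)|_R .$$

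Consider the paths from $(0,z_0)$ of length at most $\ell$. Their $y$-components stay in a compact $Q$-ball, on which $|A_Y(y,z_0)|_R\le C|Y|_Q$ for a constant $C$. Hence $r\le(1+C)\ell$ along them. Closed balls are thus compact, and the metric is complete.

*Item 3.* Fix $Y\in\mathbb R^p$, and let $\Phi^Y_t$ be the local flow of $\bar Y$. It satisfies $h\circ\Phi^Y_t=h+tY$. By Lemma 2.1, it maps level sets to level sets by local isometries. We show that this flow is complete.

Suppose the integral curve through $x_0$ exists on a compact interval $J\ni0$. Any other point of the same level set is the end of a constant-speed geodesic $c:[0,1]\to h^{-1}(h(x_0))$ starting at $x_0$. Since $P$ is complete, we can define
$$c_t(s)=\exp_{\Phi^Y_t(x_0)}\big(s\,d\Phi^Y_t\,c'(0)\big),\qquad t\in J,\ s\in[0,1].$$

Let $S$ be the set of $\sigma\in[0,1]$ such that $t\mapsto c_t(s)$ is an integral curve of $\bar Y$ for all $s\le\sigma$. This set contains $0$ and is closed. If $\sigma\in S$, the flow is defined for $t\in J$ on a neighborhood of $c([0,\sigma])$. There, $\Phi^Y_t\circ c$ is a geodesic of a level set, hence of $P$, and it has the same initial velocity as $c_t$. The two coincide, so $S$ is also open, and $S=[0,1]$. Thus all points of a level set have the same maximal interval of existence.

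Suppose an integral curve $x(t)$ had a finite maximal time $t^*$. By surjectivity, there is a point over $h(x(0))+t^*Y$. Its integral curve exists on some interval $(-2\varepsilon,2\varepsilon)$ with $\varepsilon<t^*$. At time $-\varepsilon$, this curve lies in the level set of $x(t^*-\varepsilon)$, and from there it continues for a time larger than $\varepsilon$. This is a contradiction. Replacing $Y$ by $-Y$ handles negative times.

The map $(y,z)\mapsto\Phi_1^{y-y_0}(z)$ is therefore a diffeomorphism $\mathbb R^p\times\Xi\to\mathbb R^n$, with inverse $x\mapsto(h(x),\Phi_1^{y_0-h(x)}(x))$. It is an isometry on each level set. In these coordinates, write the lift of $\partial_i$ as $\partial_i-A_i$. Then $P^{\tan}=\Pi_{R,A}$, and the $A_i$ are Killing by (16) and Lemma 2.1. The curves $t\mapsto(y_0+tY,z)$ are tangent to $\mathcal D^{\rm ort}$, so $A(y_0,\cdot)=0$. ∎

### A2. Proof of Lemma 3.6

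The isometry group $G$ of $(\Xi,R)$ is a Lie group acting smoothly, and each Killing field generates a one-parameter subgroup [14, Chapter VI]. We smooth $r$ by averaging over $G$.

Choose a smooth $u_0$ with $|u_0-r|\le1$. Choose a smooth, compactly supported $\chi\ge0$ on $G$ with integral $1$ for a left Haar measure. Since $|r(g^{-1}z)-r(z)|\le r(gz_0)$, there is a constant $C$ such that
$$|u_0(g^{-1}z)-r(z)|\le C\qquad\forall z\in\Xi,\ \forall g\in\operatorname{supp}\chi .$$
The smooth function
$$u(z)=C+\int_G\chi(g)\,u_0(g^{-1}z)\,dg$$
therefore satisfies $u\ge r$.

Let $g_t$ be the flow of a Killing field $K$, and put $\chi_K(g)=\frac d{dt}\chi(g_tg)\big|_{t=0}$. This function is supported in $\operatorname{supp}\chi$. Left invariance gives $\int_G\chi_K\,dg=0$ and
$$Ku(z)=\int_G\chi_K(g)\,\big(u_0(g^{-1}z)-r(z)\big)\,dg .$$
Hence $|Ku|\le C\int_G|\chi_K|\,dg$.

Also, $KN=2\sum_aR([K,K_a],K_a)$. Each $[K,K_a]$ is a linear combination of the basis fields with constant coefficients, so $KN/N$ is bounded. The function $\varphi=N^{1/4}(1+u)$ has the required properties. ∎

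### A3. Proof of Lemma 3.7

Choose a smooth nondecreasing $a:[0,\infty)\to[1,\infty)$, constant near $0$, with
$$a(t)\ge4\max_{|y|\le2t}b(y).$$
Put $\sigma(t)=\sinh\int_0^ta$. The map $y\mapsto\sigma(|y|)\,y/|y|$ extends to a diffeomorphism of $\mathbb R^p$. Use it to pull back the hyperbolic metric written in normal coordinates. With $t=|y|$, the result is
$$Q=\sigma'(t)^2dt^2+\sinh^2\!\sigma(t)\;g_{\mathbb S^{p-1}},\qquad e(0,y)=\sigma(t).$$

Relative to the Euclidean metric, the radial stretching factor is
$$\sigma'=a\sqrt{1+\sigma^2}\ge b(y)(1+\sigma).$$
For the angular factor, note that $\sigma(t)\ge\frac t2\,a(t/2)\ge2t\,b(y)$ and $\sinh\sigma\ge\sigma+\sigma^3/6\ge\frac12\sigma(1+\sigma)$. Hence
$$\frac{\sinh\sigma(t)}{t}\ge b(y)(1+\sigma).$$
This proves the inequality for $y\ne0$. It extends to $y=0$ by continuity. ∎
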